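# Exact mixing exponents for $k$-subgraph sampling on preferential attachment graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to sample a connected $k$-node subgraph is to run a random walk on all such subgraphs, exchanging one node per step. On a sparse graph of maximum degree $\Delta$, the known bounds on the mixing time grow at least like $\Delta^{k-1}$. We ask how long the walk really takes on preferential attachment graphs. We answer this up to logarithmic factors, for the simple walk and the Metropolis–Hastings walk, and for every fixed $k$ that is at least the power-law exponent. If each new node brings two or more edges, both walks mix in time $\tilde\Theta(\Delta)$, whatever $k$ is. If it brings one edge, they mix in times $\tilde\Theta(\Delta^{\beta_k})$ and $\tilde\Theta(\Delta^{\mu_k})$, for explicit exponents that are both asymptotic to $\sqrt{k/2}$. In the Barabási–Albert model on $n$ nodes, the best previous exponents of $n$ in these two cases were $(k-1)/2$ and $(k+1)/2$. The true ones are $1/2$ and about $\sqrt{k/8}$.

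## 1 Introduction

The frequencies of small connected subgraphs are a standard description of a network. There are usually too many such subgraphs to list, so the frequencies are estimated from samples. Random walks are a popular way to obtain these samples, because they only inspect the neighborhood of the current subgraph and need no preprocessing.

The walks take place on the *$k$-state graph*, whose nodes are the connected $k$-node subgraphs, two of them being adjacent if they differ in one node. One can run the Metropolis–Hastings walk (MH), whose stationary distribution is uniform [4]. One can also run the simple random walk (SRW) and correct its bias, as the PSRW method does [15]. In both cases the cost of a sample is governed by the mixing time.

This paper is prompted by the work of Matsuno and Gionis [10]. They bound the mixing time of MH by $\tilde O(\Delta^k n)$ times the diameter, where $n$ is the number of nodes and $\Delta$ the maximum degree. They then compare samplers on Barabási–Albert (BA) graphs, with each walk as long as its bound prescribes. For 100 nodes and $k=5$ this gives an estimated $10^{10}$ seconds per sample, and they remark that much shorter walks suffice in practice. Bressan [5] later proved a bound for SRW that is essentially tight in the worst case, but on BA graphs it is still at least $n^{(k-1)/2}$. What, then, is the mixing time on the benchmark itself?

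We answer this question for preferential attachment graphs with any power-law exponent $\alpha+1>2$ and any fixed $k\ge\alpha+1$. The BA model has $\alpha=2$, so all $k\ge3$ are covered. The answer depends on the number $m$ of edges that each new node brings.

For $m\ge2$, both walks mix in time $\tilde\Theta(\Delta)$. The subgraph size affects only the logarithmic factors.

For $m=1$ the graph is a tree, and the answer is less expected. Put

$$\kappa(R)=\sum_{r=1}^{k-1}\frac{\max\{R-r,0\}}{k-r},\qquad 
\beta_k=\max_{R}\frac{R}{1+\kappa(R)},\qquad 
\mu_k=\max\Big\{\beta_k,\ 1+\max_R\frac{R-1}{1+\alpha\kappa(R)}\Big\},\tag{1}$$

where $R$ ranges over $\{2,\dots,k-1\}$. Then SRW mixes in time $\tilde\Theta(\Delta^{\beta_k})$ and MH in time $\tilde\Theta(\Delta^{\mu_k})$. The sequence $\beta_k$ does not depend on $\alpha$. It starts with $\beta_3=4/3$, $\beta_4=3/2$, $\beta_5=18/11$, and grows like $\sqrt{k/2}$.

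Informally, the walk spends its time on stars around nodes of high degree. A jump between two nodes of degree $d$ at distance $R$ takes about $d^R$ steps. Such a jump is forced only if the nodes in between have unusually low degrees, which happens with probability about $d^{-\alpha\kappa(R)}$. Since $\kappa(R)\approx R^2/2k$, the worst trap in the tree has $R\approx\sqrt{2k}$. A second edge per node provides a way around every such trap.

In summary:

- We prove that both walks mix in time $\tilde\Theta(\Delta)$ when $m\ge2$ (Theorem 3.5).
- We find the exact exponents of both walks when $m=1$ (Theorem 3.8).
- We deduce that PSRW mixes polynomially faster than MH when $m=1$, and gains at most logarithmic factors when $m\ge2$.

Section 2 discusses earlier work, Section 3 contains the analysis, and Section 4 concludes. Lemmas that are not proved in the text are proved in Appendix A.

## 2 Related work

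Bhuiyan et al. [4] introduced Metropolis–Hastings sampling of small subgraphs. Wang et al. [15] proposed PSRW, which obtains a $k$-subgraph from an edge traversed by SRW on the $(k-1)$-state graph. Bressan et al. [6] gave the first mixing bounds, using conductance. Matsuno and Gionis [10] improved them using canonical paths.

Agostini et al. [1] related the walk on subgraphs to the walk on the input graph $G$. Bressan [5] sharpened their result to $k^{O(k)}t(G)\rho^{k-1}\log n$, where $t(G)$ is the mixing time of $G$ and $\rho$ is the ratio of its largest and smallest degrees. He also constructed graphs that nearly attain this bound. His walk requires consecutive subgraphs to have a connected intersection, and our results hold with or without this requirement. The same paper gives a much faster sampler that first preprocesses the whole graph. Our subject is the walks, and we do not compete with that sampler.

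The ordinary random walk on preferential attachment graphs is well understood for $m\ge2$. Mihail et al. [11] proved constant conductance, and Sly and Yang [14] proved cutoff. We know of no earlier analysis of subgraph walks on these graphs.

We use two established tools. The first is the bound on the relaxation time by random paths [13]. Our paths move a subgraph along a path of $G$, as in the diameter bound of [10]. The second is the Pólya urn representation of Berger et al. [3], together with subtree-weight martingales of the kind used by Sénizergues [12].

## 3 Subgraph walks on preferential attachment graphs

### 3.1 Terminology and problem definition

Fix an integer $m\ge1$ and a real $\delta>-m$. Start with nodes $1$ and $2$ joined by $m$ parallel edges, regarded as sent by node $2$. Each node $i=3,\dots,n$ sends $m$ edges, one after another, to nodes $j<i$. The target $j$ is chosen with probability proportional to its current degree plus $\delta$. At the end we merge parallel edges and call the result $G=(V,E)$. This is the sequential model of [3], and $\delta=0$ is the BA case. We write $d_v$ for the degree of $v$ in $G$, and set

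$$\alpha=2+\delta/m>1,\qquad \gamma=1/\alpha,\qquad \nu_j=(n/j)^\gamma .$$

Throughout, $k\ge\alpha+1$ is a fixed integer. In particular $k\ge3$.

A *state* is a set of $k$ nodes that induces a connected subgraph. Two states are adjacent in the $k$-state graph $G^{(k)}$ if they share $k-1$ nodes. The *span* of an edge $\{S,S'\}$ of $G^{(k)}$ is $S\cup S'$. Let $\deg(S)$ be the degree of $S$ in $G^{(k)}$. From $S$, the two walks move to each neighbor $S'$ with probability

$$\frac1{2\deg(S)}\quad\text{(SRW)},\qquad\qquad \frac1{2\max\{\deg(S),\deg(S')\}}\quad\text{(MH)},$$

and otherwise stay at $S$. Their mixing times, to total variation distance $1/4$ from the worst start, are $t_k^{\rm SRW}$ and $t_k^{\rm MH}$.

**Problem 3.1 (Mixing exponents).** *Determine $t_k^{\rm SRW}$ and $t_k^{\rm MH}$ up to powers of $\ln n$, with probability tending to one as $n\to\infty$ (w.h.p.).*

We write $A\lesssim B$, or $A=\tilde O(B)$, if $A\le(\ln n)^cB$ for a constant $c=c(m,\delta,k)$. We write $A\asymp B$, or $A=\tilde\Theta(B)$, if also $B\lesssim A$. The letter $\Lambda$, with or without an index, denotes a fixed power of $\ln n$. When such a power is chosen "large enough", the estimates that dictate the choice do not depend on it.

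For each state $S$, fix a node $h(S)\in S$ of maximum degree. Then

$$d_{h(S)}/k\le\deg(S)\le k^2d_{h(S)}.\tag{2}$$

The upper bound is immediate. For the lower bound, any outside neighbor of a node $x\in S$ can replace a leaf, other than $x$, of a spanning tree of $S$. Hence $\deg(S)\ge\max\{1,d_{h(S)}-k+1\}$.

We also use the following *counting rule*. A connected set of $k-j\ge1$ nodes lies in at most $(kt)^j$ states whose nodes all have degree at most $t$, since the missing nodes can be added one neighbor at a time.

### 3.2 Overview

**Relaxation time.** For a real function $f$ on states, let

$$\mathcal E(f)=\sum_{\{S,S'\}}(f(S)-f(S'))^2,\qquad 
\mathcal E^{\rm MH}(f)=\sum_{\{S,S'\}}\frac{(f(S)-f(S'))^2}{\max\{\deg(S),\deg(S')\}},$$

with sums over the edges of $G^{(k)}$. By (2), $\mathcal E(f)\le k^2\Delta\,\mathcal E^{\rm MH}(f)$.

Consider a lazy, reversible, irreducible chain with relaxation time $t_{\rm rel}$ and least stationary probability $\pi_{\min}$. Its mixing time lies between $(t_{\rm rel}-1)\ln2$ and $\lceil t_{\rm rel}\ln(4/\pi_{\min})\rceil$ [9, Chapter 12]. Here $\pi_{\min}\ge n^{-O(k)}$, so the variational formula for $t_{\rm rel}$ [9, Chapter 13] gives

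$$t_k^{\rm SRW}\asymp\max_f\frac{\min_c\sum_S\deg(S)(f(S)-c)^2}{\mathcal E(f)},\qquad 
t_k^{\rm MH}\asymp\max_f\frac{\min_c\sum_S(f(S)-c)^2}{\mathcal E^{\rm MH}(f)},\tag{3}$$

where $f$ is nonconstant. If $f$ is the indicator of a set, each numerator is at least half the total weight of the lighter side of the cut.

**Pólya urn representation.** Let $\psi_1=1$, and let

$$\psi_j\sim{\rm Beta}\big(m+\delta,\ (2j-3)m+(j-1)\delta\big),\qquad 2\le j\le n,$$

be independent. Put

$$\Phi_j=\prod_{i=j+1}^n(1-\psi_i),\qquad \varphi_j=\psi_j\Phi_j,\qquad \chi_j=j\psi_j,$$

so that $\Phi_j=\varphi_1+\dots+\varphi_j$. Given $\psi$, let every edge sent by $i$ choose its target $j<i$ independently, with probability $\varphi_j/\Phi_{i-1}$. The resulting graph has the law of $G$. This is [3, Theorem 2.1] for $m\ge2$ and $\delta\ge0$, and [12, Theorem 1] for $m=1$. The general statement is in [8, Chapter 5].

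**The tree of first edges.** The target of the first edge of $i$ is the *parent* of $i$. These edges form a spanning tree $F$ rooted at node $1$, and $F=G$ if $m=1$. Ancestors, children and subtrees always refer to $F$, while degrees refer to $G$. Let $L_v$ be the set of children of $v$ with label above $n/2$.

**Lemma 3.1 (Structure of $G$).** *W.h.p. the following hold.*

*(a) For all $j$, $\Phi_j\asymp(j/n)^{1-\gamma}$ and $\chi_j\le\ln^2n$. Hence $n\varphi_j\asymp\chi_j\nu_j$.*

*(b) For all $j$, $d_j\asymp1+n\varphi_j\asymp1+|L_j|$ and $d_j\lesssim\nu_j$. Moreover $d_1\asymp d_2\asymp\Delta\asymp n^\gamma$.*

*(c) The height of $F$ is $O(\ln n)$.*

*(d) If $C\subseteq V$ is connected in $F$ and all its nodes have degree at most $t$, then $\sum_{v\in C}d_v^p\lesssim t^p$ for every $p\ge\alpha$.*

For the rest of Section 3 we assume these properties.

**Hubs and stars.** A *hub* is a node of degree at least $\Lambda_0$. By (b), we can take $\Lambda_0$ so large that every hub $v$ satisfies $v\le n/2$ and $|L_v|\ge2k$. A *star* at a hub $v$ consists of $v$ and $k-1$ nodes of $L_v$. There are $\tilde\Theta(d_v^{k-1})$ stars at $v$, each of degree $\Theta(d_v)$ in $G^{(k)}$. Given $f$, let $g(v)$ be the average of $f$ over the stars at $v$.

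### 3.3 Moving between stars

For a path $P$ in $G$, let $\mathcal E_P(f)$ be the part of $\mathcal E(f)$ that comes from edges whose span contains two consecutive nodes of $P$ and no hub outside $P$. Define $\mathcal E_P^{\rm MH}(f)$ in the same way.

**Lemma 3.2 (Sliding between hubs).** *Let $P$ be a path of length $r\ge1$ between hubs $u$ and $v$, with all labels at most $n/2$. Then*

$$(g(u)-g(v))^2\lesssim r\,\min\{d_u,d_v\}^{-\max\{k-r,0\}}\ \mathcal E_P(f).$$

*Proof.* Draw distinct $a_1,\dots,a_{k-1}\in L_u$ and, independently, distinct $b_1,\dots,b_{k-1}\in L_v$, uniformly at random. List the $a_i$, then the nodes of $P$ from $u$ to $v$, then the $b_i$. All entries are distinct, and any $k$ consecutive entries form a state. Sliding a window of length $k$ along the list therefore leads from a uniform star at $u$ to a uniform star at $v$ in $k+r-1$ steps. By Cauchy–Schwarz,

$$(g(u)-g(v))^2\le(k+r)\sum_{\{S,S'\}}\Pr[\{S,S'\}\text{ is used}]\,(f(S)-f(S'))^2 .$$

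The span of a used edge consists of $k+1$ consecutive entries, so the edge is counted in $\mathcal E_P$. If $r<k$, the span has at least $k-r$ nodes outside $P$, and all of them must have been drawn. For a given edge this has probability at most $(k/\min\{|L_u|,|L_v|\})^{k-r}$. Lemma 3.1(b) completes the proof. ∎

The next lemma shows that it suffices to control the star averages.

**Lemma 3.3 (Reduction to stars).** *Fix $\Lambda\ge\Lambda_0$ and let $Q_p=\sum_{v:\,d_v\ge\Lambda}d_v^p\,(g(v)-g(1))^2$. For every $f$,*

$$\sum_S(f(S)-g(1))^2\lesssim\mathcal E(f)+Q_{k-1},\qquad 
\sum_S\deg(S)(f(S)-g(1))^2\lesssim\Delta\,\mathcal E(f)+Q_k .$$

### 3.4 Graphs with $m\ge2$

The path in $F$ from a hub to the root may pass through nodes of low degree. Second edges let us avoid them.

**Lemma 3.4 (Escape routes).** *Let $m\ge2$ and let $\Lambda$ be large enough. W.h.p. there is an injective map $v\mapsto w(v)$, defined on the nodes of degree at least $\Lambda$, with the following properties. The node $w(v)$ is adjacent to $v$, and $d_{w(v)}\asymp d_v$. Every node $j$ on the path in $F$ from $w(v)$ to $1$ is a hub with $d_j\asymp\nu_j$.*

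**Upper bound.** Route each such $v$ to $w(v)$ and then along $F$ to node $1$. Give this route the weight $d_v^{k-1}$. We claim that every edge $\{i,j\}$ of $G$ carries total weight $\tilde O(\min\{d_i,d_j\}^{k-1})$.

An edge is the first step of at most two routes, and for these the claim follows from $d_{w(v)}\asymp d_v$. Now suppose that a later step of some route goes from $j$ to its parent $i$. Then $d_j\asymp\nu_j$ and $d_i\asymp\nu_i\ge\nu_j$. Every route that takes this step has $w(v)$ in the subtree of $j$, where all degrees are $\tilde O(\nu_j)$. Since $w$ is injective, Lemma 3.1(d) bounds their total weight by $\tilde O(\nu_j^{k-1})$. This proves the claim.

Routes have length $O(\ln n)$. Cauchy–Schwarz and Lemma 3.2 with $r=1$ therefore give

$$Q_{k-1}\lesssim\sum_{\{i,j\}\in E:\ i,j\text{ hubs}}\min\{d_i,d_j\}^{k-1}(g(i)-g(j))^2\lesssim\mathcal E(f),$$

because a span contains at most $\binom{k+1}2$ edges of $G$. By Lemma 3.3, $\sum_S(f(S)-g(1))^2\lesssim\mathcal E(f)$. By (2) and (3), both mixing times are $\tilde O(\Delta)$.

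**Lower bound.** By the counting rule and Lemma 3.1(d), the number of states is $O(\sum_vd_v^{k-1})\lesssim\Delta^{k-1}$. Let $f$ be the indicator of the states that contain node $1$. A state without node $1$ has at most $k$ neighbors that contain it, so $\mathcal E(f)\lesssim\Delta^{k-1}$. By (2), $\mathcal E^{\rm MH}(f)\lesssim\Delta^{k-2}$.

One side of the cut contains the stars at $1$, and the other contains the stars at $2$. The two numerators in (3) are thus $\gtrsim\Delta^k$ and $\gtrsim\Delta^{k-1}$, and both ratios are $\gtrsim\Delta$. We have proved the following.

**Theorem 3.5 (Mixing time for $m\ge2$).** *Let $m\ge2$, $\delta>-m$ and $k\ge\alpha+1$. W.h.p.,*

$$t_k^{\rm SRW}\asymp t_k^{\rm MH}\asymp\Delta\asymp n^{1/\alpha}.$$

### 3.5 Trees

Let $m=1$. We first note that the maxima in (1) do not change if $R$ ranges over the real interval $[1,k]$. Indeed, $\kappa$ is linear between consecutive integers, so both ratios are monotone there. Also $\kappa(1)=0$, $\kappa(2)=1/(k-1)$ and $\kappa(k)=k-1$, so in both ratios $R=2$ is at least as good as $R=1$ and $R=k$.

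The path from a hub to the root can no longer be avoided. The following lemma limits how far the degrees along it can dip.

**Lemma 3.6 (Depth of valleys).** *W.h.p. the following holds for all $0\le q\le k$. Let $u=z_0,z_1,\dots,z_q$ be nodes, each a proper ancestor of the preceding one, and let $v$ be the parent of $z_q$. Then*

$$d_u\,d_v^{\alpha-1}\prod_{s=1}^q\Big(\frac{d_u}{d_{z_s}}\Big)^{\alpha}\lesssim n .$$

**Segments.** Take $\Lambda=\Lambda_0$ in Lemma 3.3. For a hub $u\ne1$, let $u^+$ be its nearest proper ancestor of degree at least $d_u$, or node $1$ if there is none. The *segment* $P_u$ is the path from $u$ to $u^+$. Route each hub $v$ to the root through $v,v^+,v^{++},\dots$

If the route of $v$ uses $P_u$, then all degrees on the path from $v$ to $u$ are at most $d_u$. For a fixed $u$, the union of these paths is connected. By Lemma 3.1(c), (d) and Cauchy–Schwarz,

$$Q_p\lesssim\sum_{u\ne1\text{ hub}}d_u^p\,(g(u)-g(u^+))^2\qquad(p=k-1,\ k).\tag{4}$$

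Each edge of $G$ lies in $\tilde O(1)$ segments. To see this, consider the edge from $z$ to its parent, and the hubs $u$ with $t\le d_u<2t$ whose segments contain it. The paths from these hubs to $z$ form a connected set with degrees below $2t$. By Lemma 3.1(d) there are $\tilde O(1)$ such hubs, and we sum over powers of two $t$. It follows that

$$\sum_u\mathcal E_{P_u}(f)\lesssim\mathcal E(f),\qquad\sum_u\mathcal E^{\rm MH}_{P_u}(f)\lesssim\mathcal E^{\rm MH}(f).\tag{5}$$

**Crossing a segment.** Fix $P_u=(v_0,\dots,v_\ell)$, and put $d=\min\{d_u,d_{u^+}\}$ and $D=\max\{d_u,d_{u^+}\}$. Since $d_1\asymp\Delta$, we have $d\asymp d_u$ and $D\asymp d_{u^+}$.

For $0<j-i\le k$, define the *capacity* of the pair $(i,j)$ as

$$\min\{d_{v_i},d_{v_j}\}^{k-(j-i)} .$$

The pair *covers* the edges between $v_i$ and $v_j$. For each edge of $P_u$, take the largest capacity of a pair that covers it, and let $y$ be the least of these values. The first and last edges show that $1\le y\le d^{k-1}$. Thus $y=d^{k-R}$ for a real $R\in[1,k]$.

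Call a pair a *link* if its capacity is at least $y$. We claim that $0$ and $\ell$ are joined by a sequence of links. Let $K$ be the set of indices joined to $0$, and suppose that $b=\max K<\ell$. Some link $(i',j')$ has $i'\le b<j'$. Then $i'\notin K$, so $0<i'<b$. A sequence of links from $0$ to $b$ must jump over $i'$, so there is a link $(i,j)$ within $K$ with $i<i'<j<j'$. The pair $(i',j)$ is shorter than both links and takes one endpoint from each. It is therefore a link, which contradicts $i'\notin K$.

If $y>\Lambda_0^k$, the endpoints of every link are hubs, and we apply Lemma 3.2 to each link in a sequence of length at most $\ell=O(\ln n)$. If $y\le\Lambda_0^k$, we apply it to the whole segment. In both cases,

$$(g(u)-g(u^+))^2\lesssim d^{R-k}\,\mathcal E_{P_u}(f)\lesssim d^{R-k}D\,\mathcal E_{P_u}^{\rm MH}(f).\tag{6}$$

The second inequality holds by (2), because all nodes in the spans involved have degree at most $D$.

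**The worst segment.** Take an edge of $P_u$ at which $y$ is attained, and start with the pair formed by its endpoints. While the current pair has length $s<R$, one of its endpoints has degree at most

$$y^{1/(k-s)}=d\cdot d^{-(R-s)/(k-s)}<d .$$

This endpoint is an interior node of $P_u$. Record it, and move that end of the pair one step outward. The process records at most $k-1$ distinct nodes $z$, and they satisfy $\prod_z(d_u/d_z)\ge d^{\kappa(R)}$.

If $v_{\ell-1}$ is an interior node that has not been recorded, record it too. This does not decrease the product, as its degree is below $d_u$. Lemma 3.6 with $v=u^+$ now gives

$$d^{\,1+\alpha\kappa(R)}D^{\alpha-1}\lesssim n .$$

Write $d=n^{\gamma a}$, $D=n^{\gamma b}$ and $\kappa=\kappa(R)$. After scaling by a factor $1-O(\ln\ln n/\ln n)$, the point $(a,b)$ lies in the polygon

$$0\le a\le b\le1,\qquad(1+\alpha\kappa)a+(\alpha-1)b\le\alpha .$$

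Its corners are $(0,0)$, $(0,1)$, $(\frac1{1+\alpha\kappa},1)$ and $(\frac1{1+\kappa},\frac1{1+\kappa})$. At each corner, $Ra\le\beta_k$ and $(R-1)a+b\le\mu_k$. Hence every segment satisfies

$$d^R\lesssim\Delta^{\beta_k},\qquad d^{R-1}D\lesssim\Delta^{\mu_k}.$$

By (4)–(6), $Q_k\lesssim\Delta^{\beta_k}\mathcal E(f)$ and $Q_{k-1}\lesssim\Delta^{\mu_k}\mathcal E^{\rm MH}(f)$. Since $\mu_k\ge\beta_k\ge1$, Lemma 3.3 and (3) give $t_k^{\rm SRW}\lesssim\Delta^{\beta_k}$ and $t_k^{\rm MH}\lesssim\Delta^{\mu_k}$.

**Lower bound.** The last two corners of the polygon do occur in the tree.

**Lemma 3.7 (Existence of traps).** *Let $R\in\{2,\dots,k-1\}$, and let either*

$$\text{(i)}\quad d=D=n^{\gamma/(1+\kappa(R))},\qquad\text{or}\qquad\text{(ii)}\quad d=n^{\gamma/(1+\alpha\kappa(R))},\quad D=n^\gamma .$$

*W.h.p. there is a node $w_1$, with parent $w_0$ and subtree $A$, such that $d_{w_0}\gtrsim D$, some node of $A$ has degree $\tilde\Theta(d)$, and only $\tilde O(d^{k-R})$ states $S\subseteq A$ contain $w_1$.*

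Let $f$ be the indicator of the states contained in $A$. Suppose that $S\subseteq A$ is adjacent to $S'\not\subseteq A$. Then $S'$ contains both $w_0$ and $w_1$, so the added node is $w_0$, and $w_1\in S$. Each $S$ has at most $k$ such neighbors. Hence $\mathcal E(f)\lesssim d^{k-R}$ and, by (2), $\mathcal E^{\rm MH}(f)\lesssim d^{k-R}/D$.

One side of the cut contains the stars at a hub of degree $\tilde\Theta(d)$, and the other contains the stars at $1$. By (3), $t_k^{\rm SRW}\gtrsim d^R$ and $t_k^{\rm MH}\gtrsim d^{R-1}D$. Maximizing over $R$ and over the two cases matches the upper bounds.

**Growth of the exponents.** For integers $R<k$ we have $\binom R2/k\le\kappa(R)\le\binom R2/(k-R)$. As $k\to\infty$, the first maximum in (1) is therefore asymptotic to $\sqrt{k/2}$, a value obtained with $R\sim\sqrt{2k}$. The second is asymptotic to $\sqrt{k/(2\alpha)}$, which is smaller. This completes the proof of our second result.

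**Theorem 3.8 (Mixing time for $m=1$).** *Let $m=1$, $\delta>-1$ and $k\ge\alpha+1$. W.h.p., $\Delta\asymp n^{1/\alpha}$ and*

$$t_k^{\rm SRW}\asymp\Delta^{\beta_k},\qquad t_k^{\rm MH}\asymp\Delta^{\mu_k},$$

*with $\beta_k$ and $\mu_k$ as in (1). Moreover $\beta_k\sim\sqrt{k/2}$, and $\mu_k=\beta_k$ for all sufficiently large $k$.*

### 3.6 Mixing time comparison

Both theorems remain true if adjacent states must have a connected intersection, as in [5]. The moves used for (2) and for Lemmas 3.2 and 3.3 all have this property, and deleting edges only shrinks the cuts used in the lower bounds.

Table 1 compares our results with the earlier bounds in the BA model. For the bound of [5] we have substituted $t(G)=\tilde O(1)$ when $m\ge2$, and $t(G)=\tilde O(n)$ when $m=1$.

**Table 1.** Exponent of $n$ in the mixing time on $G^{(k)}$, for $\delta=0$.

| Result | Walk | $m$ | $k=3$ | $k=4$ | $k=5$ | $k=10$ | General $k$ |
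|---|---|---|---|---|---|---|---|
| Upper bound [10] | MH | any | 5/2 | 3 | 7/2 | 6 | $k/2+1$ |
| Upper bound [5] | SRW | $\ge2$ | 1 | 3/2 | 2 | 9/2 | $(k-1)/2$ |
| Upper bound [5] | SRW | 1 | 2 | 5/2 | 3 | 11/2 | $(k+1)/2$ |
| Exact, Theorem 3.5 | both | $\ge2$ | 1/2 | 1/2 | 1/2 | 1/2 | $1/2$ |
| Exact, Theorem 3.8 | SRW | 1 | 2/3 | 3/4 | 9/11 | 168/145 | $\sim\sqrt{k/8}$ |
| Exact, Theorem 3.8 | MH | 1 | 3/4 | 4/5 | 7/8 | 168/145 | $\sim\sqrt{k/8}$ |

PSRW samples $k$-subgraphs by running SRW on $G^{(k-1)}$, and it is commonly expected to be faster than MH on $G^{(k)}$ [10]. For $k\ge\alpha+2$ we can quantify the gain. When $m\ge2$, the two mixing times agree up to logarithmic factors. When $m=1$, we have $\beta_{k-1}<\beta_k\le\mu_k$, because $\kappa(R)$ strictly decreases with $k$ for each $R\ge2$. In that case PSRW is faster by a power of $n$.

## 4 Conclusion

We have determined, up to logarithmic factors, the mixing times of the two standard subgraph walks on preferential attachment graphs. The worst-case bounds have an exponent that is linear in $k$. The true exponent is constant when $m\ge2$, and of order $\sqrt k$ when $m=1$.

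Our proofs are for the sequential attachment rule and for $k\ge\alpha+1$. We have not treated smaller $k$, or the rules for $m\ge2$ in which the edges of a new node are drawn simultaneously. The exact logarithmic factors also remain open.

# Appendix

## A Proofs

We write $[J]=\{1,\dots,J\}$. For $j\ge2$, the Beta density shows that $\chi_j$ has density $O(x^{m+\delta-1})$ on $(0,1]$. For $j$ above a constant, the density is $\Theta(x^{m+\delta-1})$ on $(0,2]$ and $O(x^{m+\delta-1}e^{-cx})$ everywhere, for some $c>0$. These bounds are uniform in $j$.

### A.1 Lemma 3.1: Structure of $G$

**(a)** The variables $-\ln(1-\psi_i)$, $i\ge2$, are independent, with mean $(1-\gamma)/i+O(i^{-2})$ and variance $O(i^{-2})$. By Kolmogorov's maximal inequality, w.h.p. every $\ln\Phi_j$ is within $\ln\ln n$ of its mean, which is $(1-\gamma)\ln(j/n)+O(1)$. The bound on $\chi_j$ is trivial for $j\le\ln^2n$. For larger $j$ it follows from the exponential tail and a union bound.

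For the rest of this proof, condition on a sequence $\psi$ that satisfies (a). For every $J\le n$ we then have

$$\sum_{j<i\le J}\frac{\varphi_j}{\Phi_{i-1}}\lesssim n\varphi_j\,(J/n)^\gamma .\tag{7}$$

**(b)** The number of edges received by $j$ is a sum of independent indicators, with mean $\tilde O(n\varphi_j)$ by (7). Chernoff's bound gives $|L_j|\le d_j\lesssim1+n\varphi_j$ for all $j$.

If $j\le n/2$ and $n\varphi_j\ge\ln^2n$, then $|L_j|$ has mean at least $n\varphi_j/2$. So w.h.p. $|L_j|\ge n\varphi_j/4$ for all these $j$. Every other $j$ has $n\varphi_j\lesssim1$. The remaining claims follow from (a), since $\chi_1=1$ and w.h.p. $\chi_2\ge1/\ln n$.

**(c)** Put $\Phi_0=0$. The parent $j$ of $i$ is determined by $\Phi_{j-1}\le U<\Phi_j$, with $U$ uniform in $[0,\Phi_{i-1})$. Thus $\mathbb E\,\Phi_{j-1}\le\Phi_{i-1}/2$. By iteration and Markov's inequality, a given node has depth above $\ell$ with probability at most $2^{-\ell}/\Phi_1\le n2^{-\ell}$. Take $\ell=\lceil3\log_2n\rceil$.

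**(d)** We first count descendants. For $j\le J$, let $A=A(j,J)$ be the set of nodes $i>J$ whose nearest ancestor in $[J]$ is $j$. We claim that w.h.p., for all $j\le J$,

$$\sum_{i\in A(j,J)}\frac1i\lesssim\frac{\varphi_j}{\Phi_J}+\frac1J .\tag{8}$$

For $i\ge J$, let $M_i=\big(\varphi_j+\sum_{l\in A\cap[i]}\varphi_l\big)/\Phi_i$. Given the parents of the earlier nodes, $i>J$ belongs to $A$ with probability $M_{i-1}$, and

$$M_i=(1-\psi_i)M_{i-1}+\psi_i\mathbf 1[i\in A].$$

So $M_i$ is a martingale. Taking $J=j$ gives an identity, valid for every $\psi$, that we need later:

$$\Pr[\,j\text{ is an ancestor of }i\mid\psi\,]=\psi_j\qquad(j<i).\tag{9}$$

Let $x=M_J+(\ln n)^6/J$, and stop the martingale when it first exceeds $2x$. Its increments are at most $c=(\ln n)^2/J$ in absolute value. Its total conditional variance is at most $2x\sum_{i>J}\psi_i^2\le\sigma^2$, where $\sigma^2=2x(\ln n)^4/J$. By Freedman's inequality [7], such a martingale rises by $x$ with probability at most

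$$\exp\Big(-\frac{x^2}{2\sigma^2+2cx}\Big)\le\exp(-\ln^2n/6).$$

Until the stopping time, the indicators $\mathbf 1[i\in A]$ are dominated by independent Bernoulli variables of mean $\min\{1,2x\}$. Since $xJ\ge(\ln n)^6$, Chernoff's bound gives $|A\cap[N]|\le4xN$ for all $N\ge J$, except with probability $n^{-\omega(1)}$. Summation by parts and a union bound prove (8).

It suffices to prove (d) for $p=\alpha$, with $t\le2n$ a power of two. By (b), for a suitable $\Lambda_1$, every node of degree at most $t$ lies in

$$B=\{j:\ n\varphi_j\le\Lambda_1t\}.$$

This set depends only on $\psi$. Put $J=\lfloor n/(\Lambda_2t)^\alpha\rfloor$, where $\Lambda_2$ is so large that the sum in (7) is at most $1/8$ for every $j\in B$. If $J=0$, then $\sum_{v\in V}d_v^\alpha\lesssim\sum_vn/v\lesssim n\lesssim t^\alpha$, and we are done. Otherwise $n/J\asymp t^\alpha$.

There are at most $4^s$ rooted plane trees with $s$ nodes. Summing over their labelings, the expected number of connected $s$-node subsets of $F$ within $B\cap[J]$ is at most $n4^s8^{1-s}$. So w.h.p., for all $t$, every such subset has $O(\ln n)$ nodes.

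Now let $C$ be as in (d). Its smallest node $j_0$ is an ancestor of all its other nodes. If $j_0>J$, then $C\subseteq\{j_0\}\cup A(j_0,j_0)$. From $d_i^\alpha\lesssim n/i$ and (8) we get $\sum_{v\in C}d_v^\alpha\lesssim n/j_0\lesssim t^\alpha$.

If $j_0\le J$, then $C\cap[J]$ is connected and lies in $B$, so it has $O(\ln n)$ nodes. Each of them contributes at most $t^\alpha$. Every other node of $C$ lies in $A(j,J)$ for some $j\in C\cap[J]$. By (8), each of these sets contributes

$$\lesssim\frac{n\varphi_j}{\Phi_J}+\frac nJ\lesssim t\,(n/J)^{1-\gamma}+t^\alpha\lesssim t^\alpha .\qquad∎$$

### A.2 Lemma 3.3: Reduction to stars

Call a node *large* if its degree is at least $\Lambda$, and *small* otherwise. Consider a list of nodes, with repetitions allowed, in which every prefix is connected. Its first $k$ distinct entries form a state. If we insert a node among the first $k$ positions and all prefixes stay connected, then the state is unchanged or moves to a neighbor. For each state $S$, fix such a listing $h(S),s_1,\dots,s_{k-1}$ of its nodes.

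Suppose first that $v=h(S)$ is large. Draw distinct $b_1,\dots,b_{k-1}\in L_v$ uniformly at random, and let $Z_j$ be the state given by the list

$$v,\ b_1,\dots,b_j,\ s_1,\dots,s_{k-1}.$$

Then $Z_0=S$, and $Z_{k-1}$ is a uniform star at $v$. Hence

$$(f(S)-g(v))^2\le k\sum_{j=1}^{k-1}\mathbb E\,(f(Z_j)-f(Z_{j-1}))^2 .$$

Fix $j$, a state $Z$ and a large node $v\in Z$. The event $Z_j=Z$ requires $s_1,\dots,s_{k-1-j}\in Z$. By the counting rule, this leaves $O(d_v^j)$ states $S$ with $h(S)=v$. It also requires $b_1,\dots,b_j\in Z$, which has probability $O(|L_v|^{-j})\lesssim d_v^{-j}$. So the expected total number of uses of each edge of $G^{(k)}$ is $\tilde O(1)$, and

$$\sum_{S:\ h(S)\text{ large}}(f(S)-g(h(S)))^2\lesssim\mathcal E(f).\tag{10}$$

Now suppose that $z_0=h(S)$ is small. Let $z_1,\dots,z_q$ be its successive ancestors up to the first large one, which exists because node $1$ is large. Put $z_1,\dots,z_q$ at the front of the list, one at a time. This takes $O(\ln n)$ steps and ends in a state $S^*$ whose only large node is $z_q$.

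Every state on the way, including $S^*$, contains one of $z_0,\dots,z_{q-1}$. A given small node $z$ appears in this role for only $\tilde O(1)$ states $S$. Indeed, $z_0$ is joined to $z$ in $F$ through small nodes, which leaves $\tilde O(1)$ choices of $z_0$ by Lemma 3.1(d). Each choice accounts for $O(\Lambda^{k-1})$ states. Thus each edge of $G^{(k)}$ is used $\tilde O(1)$ times, and each state equals $S^*$ for $\tilde O(1)$ states $S$.

Put $S^*=S$ when $h(S)$ is large. Together with (10), the preceding paragraph gives

$$\sum_S(f(S)-g(h(S^*)))^2\lesssim\mathcal E(f).$$

For each large $v$ there are $\tilde O(d_v^{k-1})$ states with $h(S^*)=v$, and each has $\deg(S)\le k^2d_v\le k^2\Delta$. Both claims now follow from

$$(f(S)-g(1))^2\le2(f(S)-g(h(S^*)))^2+2(g(h(S^*))-g(1))^2 .\qquad∎$$

### A.3 Lemma 3.4: Escape routes

Let $\eta=(\ln n)^{-3/\min\{1,m+\delta\}}$, and call $j$ *good* if $\chi_j\ge\eta$. By Lemma 3.1, good nodes have $d_j\asymp\nu_j$. Let $W$ be the set of good nodes all of whose ancestors are good. By (9), for every node $w$,

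$$\Pr[w\notin W]\le O(\eta^{m+\delta})+\sum_{j<w}\mathbb E\big[\psi_j\mathbf 1[\chi_j<\eta]\big]\le O(\eta^{m+\delta})+\sum_{j<w}\frac\eta j=O(\ln^{-2}n).$$

By Markov's inequality and a union bound, w.h.p. $W$ contains at least half of the nodes in $(x,2x]$, for every power of two $x\le n/2$. Condition on $\psi$ and $F$ such that this and Lemma 3.1(a) hold. The second edges are still independent and keep their laws.

Let $x_v$ be the least power of two that is at least $n(\Lambda_1/(n\varphi_v))^\alpha$. Since $n\varphi_v\lesssim\nu_v$, a large enough $\Lambda_1$ ensures $x_v\ge v$ for all $v$. Suppose that $2x_v\le n$. The probability that no node of $W\cap(x_v,2x_v]$ sends its second edge to $v$ is at most $\exp(-x_v\varphi_v/(2\Phi_{2x_v}))$. Here

$$x_v\varphi_v/\Phi_{2x_v}\asymp n\varphi_v(x_v/n)^\gamma\ge\Lambda_1 ,$$

so this probability is at most $n^{-2}$ if $\Lambda_1$ is large enough. Thus w.h.p. we can choose such a node $w(v)$ for every $v$ with $2x_v\le n$. The map $w$ is injective because each node has one second edge.

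Finally, let $d_v\ge\Lambda$ with $\Lambda$ large enough. By Lemma 3.1(b), $n\varphi_v\asymp d_v$, so $(n/x_v)^\gamma\asymp d_v$ and $2x_v\le n$. Hence $d_{w(v)}\asymp\nu_{w(v)}\asymp d_v$. Every node $j$ on the path from $w(v)$ to $1$ is good, so $d_j\asymp\nu_j\gtrsim d_v\ge\Lambda$. For large enough $\Lambda$, it is therefore a hub. ∎

### A.4 Lemma 3.6: Depth of valleys

For $q=0$ the claim follows from $\Delta^\alpha\lesssim n$. Let $q\ge1$, and put $\bar\chi_j=\max\{\chi_j,1/n\}$. By Lemma 3.1, $\bar\chi_j\nu_j\lesssim d_j\lesssim\nu_j$. Therefore

$$d_ud_v^{\alpha-1}\lesssim n\,u^{-\gamma}v^{\gamma-1},\qquad(d_u/d_{z_s})^\alpha\lesssim(z_s/u)\,\bar\chi_{z_s}^{-\alpha}.$$

Bound $z_s/u$ by $1$ for $s<q$, and by $(z_q/u)^{1-\gamma}$ for $s=q$. The quantity in the lemma is then $\lesssim nX$, where

$$X=\frac1u\Big(\frac{z_q}v\Big)^{1-\gamma}\prod_{s=1}^q\bar\chi_{z_s}^{-\alpha}.$$

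We show that w.h.p. the sum of $X$ over all tuples as in the lemma is $\tilde O(1)$.

As $m=1$, we have $m+\delta=\alpha-1$. The density bound gives $\mathbb E[\psi_j\bar\chi_j^{-\alpha}]\le\mathbb E[\bar\chi_j^{1-\alpha}]/j=O(\ln n/j)$. By Markov's inequality, w.h.p.

$$T:=\sum_j\psi_j\bar\chi_j^{-\alpha}\lesssim1 .$$

Condition on a sequence $\psi$ that satisfies this and Lemma 3.1(a). Fix labels $u=z_0>z_1>\dots>z_q>v$. Whether $z_s$ is an ancestor of $z_{s-1}$ depends only on the parents of the nodes in $(z_s,z_{s-1}]$. These events are thus independent of each other and of the parent of $z_q$. By (9), the labels form a tuple as in the lemma with probability

$$\frac{\varphi_v}{\Phi_{z_q-1}}\prod_{s=1}^q\psi_{z_s}\lesssim\frac1v\Big(\frac v{z_q}\Big)^{1-\gamma}\prod_{s=1}^q\psi_{z_s}.$$

The expected sum of $X$ is therefore $\lesssim T^q\sum_{u,v}1/(uv)\lesssim1$. Markov's inequality completes the proof. ∎

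### A.5 Lemma 3.7: Existence of traps

Replace $d$ by $d/\Lambda_1$, with $\Lambda_1$ to be chosen. This does not affect the conclusion. Write $\kappa=\kappa(R)$ and $J=\lfloor n/d^\alpha\rfloor$, so that $J\to\infty$ and $J=o(n)$. For $1\le r\le R$ put

$$t_r=d^{(k-R)/(k-r)},\qquad x_r=t_r/d .$$

Then $1\le t_1\le\dots\le t_R=d$ and $\prod_rx_r=d^{-\kappa}$. Define

$$Y_r=\{j\in(2^rJ,2^{r+1}J]:\ x_r\le\chi_j\le2x_r\}.$$

In case (i), define $Y_0$ in the same way with $x_0=1$, and put $p=1$. In case (ii), put $Y_0=\{1\}$ and $p=J^{\gamma-1}$. By the choice of $d$, in both cases

$$N:=Jp\,d^{-\alpha\kappa}\ge\Lambda_1/2 .$$

For $r\ge1$, the size $|Y_r|$ is a sum of independent indicators with mean $\Theta(Jx_r^{\alpha-1})$. Since $Jx_r^{\alpha-1}\ge N\to\infty$, w.h.p. $|Y_r|=\Theta(Jx_r^{\alpha-1})$. The same holds for $r=0$ in case (i). Condition on a sequence $\psi$ that satisfies these estimates and Lemma 3.1(a).

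**Many chains exist.** A *chain* is a tuple $(w_1,\dots,w_R)\in Y_1\times\dots\times Y_R$ in which $w_r$ is the parent of $w_{r+1}$ for $r<R$, and the parent $w_0$ of $w_1$ lies in $Y_0$. For $1\le r<R$, a given node of $Y_{r+1}$ chooses a given node of $Y_r$ with probability $\tilde\Theta(x_r/J)$. A given node of $Y_1$ has its parent in $Y_0$ with probability $\tilde\Theta(p)$. So the number $Z$ of chains satisfies

$$\mathbb EZ\asymp p\prod_{r=1}^RJx_r^{\alpha-1}\prod_{r=1}^{R-1}\frac{x_r}J=N .$$

Disjoint tuples give independent events. If two chains intersect, then for some $s\ge1$ they share exactly $w_1,\dots,w_s$, because parents are unique. Given that one tuple is a chain, the expected number of chains that share exactly these nodes with it is

$$\lesssim\prod_{r=s+1}^R|Y_r|\ \prod_{r=s}^{R-1}\frac{x_r}J\lesssim1 .$$

Hence $\operatorname{Var}Z\lesssim\mathbb EZ$. For large enough $\Lambda_1$, Chebyshev's inequality gives $Z\ge\mathbb EZ/2$ w.h.p.

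**Some chain has light side branches.** Call a chain *spoiled* if, for some $1\le r<R$, the node $w_r$ has a child other than $w_{r+1}$ with label at most $n/(\Lambda_2t_r)^\alpha$. Conditioning on a tuple being a chain fixes only the parents of its own nodes. Also $n\varphi_{w_r}\asymp t_r$. By (7), the conditional probability of being spoiled is $\lesssim1/\Lambda_2$, which is $o(1)$ for large enough $\Lambda_2$. By Markov's inequality, w.h.p. at most $\mathbb EZ/4$ chains are spoiled. So some chain is not.

**An unspoiled chain is a trap.** By Lemma 3.1(b), $d_{w_0}\gtrsim D$ and $d_{w_r}\asymp t_r$ for $1\le r\le R$. In particular $d_{w_R}\asymp d$. For $r<R$, the descendants of $w_r$ outside the subtree of $w_{r+1}$ have labels above $n/(\Lambda_2t_r)^\alpha$, and hence degrees $\tilde O(t_r)$. The descendants of $w_R$ have labels above $J$, and hence degrees $\tilde O(t_R)$.

Let $S\subseteq A$ be a state containing $w_1$, and let $r$ be the largest index with $w_r\in S$. Then $S$ contains $w_1,\dots,w_r$, and all its nodes have degree $\tilde O(t_r)$. By the counting rule, there are $\tilde O(t_r^{k-r})=\tilde O(d^{k-R})$ such states for each $r$. ∎
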